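\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\mathscr L}
\renewcommand{\epsilon}{\varepsilon}

\title{Dynamic reinsurance via Skorokhod embedding}
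\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which terminal laws can be reached by dynamic reinsurance when the cumulative claims form a pure-jump subordinator with finite variance and an initial randomization is allowed. We first prove a Dambis--Dubins--Schwarz theorem with a remainder. There is a noise $W$, depending only on the claims model, such that the net retained loss of any strategy, plus an independent copy of $W$, is distributed as the gross loss process started from $W$ and stopped at a Root barrier within the same horizon. For exponential claims, $W$ has the law of one claim. The laws with such an embedding are characterized by an optimal stopping problem, and the noise is minimal. We then remove the noise for targets that are $n$-fold convolutions, assuming non-atomic and unbounded claim sizes. If the claims are subexponential, or if the tail of the target is light enough relative to theirs, we find the exact growth rate of the shortest horizon at which the target is attained. Above this rate we determine the minimal $L^2$-cost of the ceded risk to first order.
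\end{abstract}

\section{Introduction}

Reinsurance is bought in order to change the distribution of an insurer's result. A basic question about a class of contracts is therefore which distributions it can produce. Static contracts have been studied from this angle by optimal transport \cite{AAG}. The theory of dynamic contracts usually treats one criterion at a time through its Hamilton--Jacobi--Bellman equation; see \cite{Sch,ABT}.

Acciaio, Garcia Flores, Marini and Pammer \cite{AGMP} proposed to prescribe the terminal law of a dynamic strategy and to minimize the $L^2$-norm of the ceded risk. Their insurer may retain any part of each claim and pays the compensator of the rest. They solve the problem by a Bass-type martingale when the target is the image of the gross terminal law under a non-decreasing $1$-Lipschitz map, and they pose their constrained problem within this class of laws. The admissible strategies reach many other laws. In this paper we study the full attainable set, for claims with stationary independent increments and strategies that may use an initial randomization.

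In the diffusion approximation this set is known. The retained loss is a Brownian integral with integrand in $[0,1]$. By the Dambis--Dubins--Schwarz theorem, its law at time $T$ is that of Brownian motion stopped by time $T$. By the results of Root and Rost \cite{Root,Rost}, a law is of this kind exactly when its Root barrier is bounded by $T$; see \cite{AS,AHS} for explicit conditions. With jumps, the first step fails. Retaining part of a claim changes the size of a jump, which no change of time can do. Even for ordinary stochastic integrals, the time-change representation is confined to Brownian and stable processes \cite{KS}.

Our first result, Theorem~\ref{thm:embed}, shows that a single fixed noise repairs this failure. Let $X$ be the compensated claims process, with L\'evy measure $\Lambda$ and finite variance. Let $W>0$ have density proportional to $\int(z-x)^+\Lambda(dz)$. For the net retained loss $Y$ of any strategy, there is a Root stopping time $\tau\le T$ of the process $W+X$ with
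\[
 \Law(W+X_\tau)=\Law(W)*\Law(Y_T).
\]
No time is lost, and the noise does not depend on the strategy or on the horizon. Up to this noise, every attainable law thus comes from keeping all claims until one date and ceding all of them afterwards. An optimal stopping problem decides which laws can be embedded in this way, and it yields the barrier. Every other noise with the same property is $W$ plus an independent variable. Passing the stopping test is necessary for attainability of the unsmoothed law, but it is not sufficient (Remark~\ref{rem:notsuff}).

Our second result, Theorem~\ref{thm:rate}, concerns exact attainment, with no noise. The target is $\nu^{*n}$, the loss of $n$ independent units, and the claim sizes are non-atomic and unbounded. For subexponential claims and every centered $\nu\neq\delta_0$ with finite variance, the shortest horizon $T_n$ satisfies
\[
 \lim_{n\to\infty}\frac{T_n}{n}=\max\Big\{\sup_{\theta}\frac{\log\int e^{\theta x}\nu(dx)}{\log\EE[e^{\theta X_1}]},\ \limsup_{x\to\infty}\frac{\nu((x,\infty))}{\Lambda((x,\infty))}\Big\},
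\]
where $\theta\ne0$ ranges over the points at which the denominator is finite. For other claims the limit is the first term, provided the tail of $\nu$ is light enough. In that case exponential premiums are the only obstruction in the long run. Above the threshold, the minimal cost agrees to first order with the squared Wasserstein distance obtained in \cite{AGMP}, even when no Lipschitz map exists.

Several ingredients come from earlier work. The description of Root's barrier by optimal stopping and time reversal is developed in \cite{CW,COT} for diffusions. It is extended in \cite{GOZ} to transient Markov processes with absolutely continuous semigroups. The process $X$ is recurrent and may have atoms, so we give a direct proof. Embeddings in L\'evy processes with finite mean are characterized in \cite{BL,DGPR} through a Poisson equation, which we also use. Comparing convolution powers through cumulant generating functions, with an independent ``catalyst'' as an intermediate step, is familiar for stochastic orders \cite{AN,MPST}. In our setting the comparison has to be realized by an admissible strategy, and the catalyst has to be created and removed in bounded time.

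\paragraph{Notations.}
\begin{itemize}
\item $\Pcal_2^0$ is the set of laws on $\RR$ with mean zero and finite variance. We write $\Law(\xi)$ for the law of $\xi$, $\preceq_c$ for the convex order and $\Wcal_p$ for the $p$-Wasserstein distance.
\item The symbol $*$ denotes convolution. For a measure $\mu$ and a function $f$, $(\mu*f)(x)=\int f(x-y)\mu(dy)$.
\item We set $\hat\mu(\theta)=\int e^{\theta x}\mu(dx)$ and $\hat f(\theta)=\int e^{\theta x}f(x)dx$, for real or imaginary $\theta$. For real $\theta$ the value $+\infty$ is allowed, and $K_\mu=\log\hat\mu$.
\item $C_c$ is the space of continuous functions on $\RR$ with compact support, and $\inf\emptyset=\infty$.
\end{itemize}

\section{Background on Potentials and Optimal Stopping}

The potential of $\mu\in\Pcal_2^0$ is
\[
 P_\mu(x)=\int(y-x)^+\mu(dy)-(-x)^+ .
\]
It is non-negative, bounded and $1$-Lipschitz. It is positive exactly on the interior of the convex hull of $\supp\mu$. The relation $\mu\preceq_c\mu'$ is equivalent to $P_\mu\le P_{\mu'}$. Taylor's formula and Fubini's theorem give, for $\mu,\alpha\in\Pcal_2^0$,
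\begin{equation}\label{eq:pot}
 \hat\mu(\theta)=1+\theta^2\hat P_\mu(\theta),\qquad \hat P_\mu(0)=\tfrac12\Var(\mu),\qquad P_{\mu*\alpha}=\alpha*P_\mu+P_\alpha .
\end{equation}

We need one standard result on optimal stopping, which we state for minimization.

\begin{theorem}[{\cite[Corollary 2.9]{PS}}]\label{thm:PS}
Consider a finite-horizon stopping problem for a right-continuous, quasi-left-continuous strong Markov process. Let the cost be a function of time and state whose absolute value has an integrable supremum along the path. If the cost is lower semicontinuous and the value function is upper semicontinuous, then the first time at which they coincide is optimal.
\end{theorem}

Section~\ref{sec:rate} also uses a theorem of Poincar\'e and P\'olya \cite[Section 2.24]{HLP}. If a real Laurent polynomial $Q$ is positive on $(0,\infty)$, then $(1+w)^NQ(w)$ has non-negative coefficients for large $N$. The following version for functions is in the spirit of \cite{DE}.

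\begin{lemma}\label{lem:polya}
Let $f\in C_c$ satisfy $\hat f>0$ on $\RR$. Suppose that $f\ge0$ outside some interval $[x_1,x_2]$, and that $f$ takes positive values on both sides of this interval. Then $\pi*f\ge0$ for some finitely supported probability measure $\pi$.
\end{lemma}

\begin{proof}
Let $c_k$ be the minimum of $f$ on $[k\delta,(k+1)\delta]$, and set $f_\delta=\sum_kc_k\one_{[k\delta,(k+1)\delta)}\le f$. The functions $f_\delta$ are uniformly bounded, and non-negative outside $[x_1-\delta,x_2+\delta]$. For small $\delta$ they exceed a fixed positive constant on two fixed intervals, one on each side of $[x_1,x_2]$ and at positive distance from it. Hence there is $\Theta$ such that $\hat f_\delta(\theta)>0$ for $|\theta|\ge\Theta$ and all small $\delta$. On $[-\Theta,\Theta]$ we have $\hat f_\delta\to\hat f$ uniformly. For small $\delta$ it follows that $\sum_kc_kw^k>0$ on $(0,\infty)$. We take $\pi=(\frac12\delta_0+\frac12\delta_\delta)^{*N}$ with $N$ large.
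\end{proof}

\section{Reinsurance strategies and their reduction to stopping}\label{sec:stop}

We first describe the model. We then introduce the stopping test, prove the embedding theorem and examine its sharpness.

\subsection{Loss processes and admissible strategies}

The cumulative claims $S$ form a subordinator without drift. Its L\'evy measure $\Lambda\ne0$ satisfies
\[
 m:=\int z\,\Lambda(dz)<\infty,\qquad \sigma^2:=\int z^2\Lambda(dz)<\infty .
\]
This covers the Cram\'er--Lundberg model with square-integrable claims and the Gamma process. The gross loss is $X_t=S_t-mt$. We write
\[
 \alpha_t=\Law(X_t),\qquad G(x)=\Lambda((x,\infty)),\qquad \psi(\theta)=\int(e^{\theta z}-1-\theta z)\Lambda(dz),
\]
so that $\hat\alpha_t=e^{t\psi}$.

The filtration $(\Fcal_t)$ is the usual augmentation of the one generated by $S$ and by an independent i.i.d.\ sequence of uniform variables, known at time $0$. These allow us to sample from conditional laws. In particular, a variable with law $\mu*\mu'$ can be \emph{split} into independent summands with laws $\mu$ and $\mu'$.

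\begin{definition}[Admissible strategy]
A strategy is a predictable family $r_t(z)\in[0,z]$, giving the amount retained from a claim of size $z$ at time $t$. Its net retained loss is the square-integrable martingale
\[
 Y_t=\sum_{s\le t}r_s(\Delta S_s)-\int_0^t\!\!\int r_s(z)\Lambda(dz)\,ds .
\]
A law $\nu\in\Pcal_2^0$ is attainable at horizon $T$ if $Y_T\sim\nu$ for some strategy.
\end{definition}

The reinsured surplus is a deterministic function minus $Y$. By martingale representation, the strategies of \cite{AGMP} are those that do not use the uniform variables, and $M^R=-Y$ in the notation there. Randomized treaties appear in the static theory in \cite{AC,AAG}. For a stopping time $\tau$, the strategy $r_t(z)=z\one_{\{t\le\tau\}}$ gives $Y_t=X_{t\wedge\tau}$. Since $r=0$ is allowed, an attainable law remains attainable at all later horizons.

\begin{remark}[Randomization]\label{rem:random}
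One can cede everything during $[0,\epsilon]$ and extract the uniform variables from the claims of that period. If $\Lambda$ is infinite, a law $\nu$ attainable at $T$ is therefore attainable without randomization at $T+\epsilon$. If $\Lambda$ has finite mass $\lambda$, the same device produces $e^{-\lambda\epsilon}\delta_0+(1-e^{-\lambda\epsilon})\nu$. Without randomization some atom is then unavoidable, because there may be no claim at all.
\end{remark}

The noise is defined by
\[
 u(x)=\one_{\{x>0\}}\int(z-x)^+\Lambda(dz),\qquad \gamma(dx)=\frac{2}{\sigma^2}u(x)\,dx .
\]
The function $u$ takes values in $[0,m]$ and is continuous except at $0$. The measure $\gamma$ is a probability, known as the second-order equilibrium law of the claims. Taylor's formula gives
\begin{equation}\label{eq:factor}
 \psi(\theta)=\theta^2\hat u(\theta)=\tfrac12\sigma^2\theta^2\,\hat\gamma(\theta).
\end{equation}
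So $\hat\gamma$ is the factor by which the exponent of $X$ differs from a Brownian one. It has no zero on the imaginary axis, since $\operatorname{Im}\psi(iy)=\int(\sin yz-yz)\Lambda(dz)\ne0$ for $y\ne0$.

\begin{example}
In the Cram\'er--Lundberg model with exponential claims, $\gamma$ is the claim size distribution itself. If the claims are bounded by $z_{\max}$, then $\gamma$ is carried by $[0,z_{\max}]$. The claim intensity has no effect on $\gamma$.
\end{example}

The next lemma is a known type of convex comparison; see \cite{KMP}.

\begin{lemma}\label{lem:cx}
For every strategy, all $s\le t$ and all $x\in\RR$,
\[
 \EE[(Y_t-x)^+\mid\Fcal_s]\le\int(Y_s+y-x)^+\alpha_{t-s}(dy).
\]
In particular $\Law(Y_t)\preceq_c\Law(Y_s)*\alpha_{t-s}$.
\end{lemma}

\begin{proof}
Let $f$ be convex and smooth, with bounded derivatives of all positive orders. Then $v(s,y)=\EE[f(y+X_{t-s})]$ is convex in $y$ and solves
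\[
 \partial_sv(s,y)+\int\big[v(s,y+z)-v(s,y)-z\,\partial_yv(s,y)\big]\Lambda(dz)=0 .
\]
The bracket is non-decreasing in $z\ge0$. Since $0\le r_s(z)\le z$, It\^o's formula shows that $v(s,Y_s)$ is a supermartingale. Finally, $(\cdot-x)^+$ is a uniform limit of such functions $f$.
\end{proof}

\subsection{An optimal-stopping test for terminal laws}

Almost every path of $X$ has derivative $-m\neq0$ almost everywhere, so its level sets are Lebesgue-null. Hence, for each $x$,
\begin{equation}\label{eq:null}
 \PP(X_t=x)=0\quad\text{for a.e.\ }t .
\end{equation}
Moreover,
\begin{equation}\label{eq:tanaka}
 P_{\alpha_t}(x)=\EE\int_0^tu(x-X_s)\,ds,\qquad x\in\RR .
\end{equation}
Indeed, both sides have the transform $(e^{t\psi(\theta)}-1)/\theta^2$ on the imaginary axis, and the right side is continuous in $x$ by \eqref{eq:null}. By the Markov property, $(X_t-x)^+-\int_0^tu(x-X_s)ds$ is a martingale.

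Fix $\nu\in\Pcal_2^0$. For a stopping time $\rho$ of $X$ with values in $[0,\infty]$, set
\[
 J(t,x,\rho)=\EE\Big[\int_0^{\rho\wedge t}u(x-X_s)\,ds+P_\nu(x-X_\rho)\one_{\{\rho<t\}}\Big],\qquad D_\nu(t,x)=\inf_\rho J(t,x,\rho).
\]
By optional sampling,
\begin{equation}\label{eq:mayer}
 (-x)^++D_\nu(t,x)=\inf_{\rho\le t}\EE\big[(X_\rho-x)^++P_\nu(x-X_\rho)\one_{\{\rho<t\}}\big].
\end{equation}
We have $D_\nu(0,\cdot)=0$ and $D_\nu\le P_\nu$, and $D_\nu$ is non-decreasing in $t$. It is $m$-Lipschitz in $t$, as one sees by replacing $\rho$ with $\infty$ on $\{\rho\ge t\}$. By \eqref{eq:mayer} it is also Lipschitz in $x$. We define the \emph{barrier}
\[
 b_\nu(x)=\inf\{t\ge0:D_\nu(t,x)=P_\nu(x)\}.
\]
Then $t\ge b_\nu(x)$ if and only if $D_\nu(t,x)=P_\nu(x)$. The test is the inequality $b_\nu\le T$. The following lemma verifies it, and its proof contains a recursion for computing $D_\nu$.

\begin{lemma}\label{lem:comp}
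Let $(\Gamma_t)_{t\in[0,T]}$ be non-negative measurable functions with $\Gamma_0=0$. Suppose that, whenever $0\le t\le t+h\le T$,
\[
 \Gamma_t\le\Gamma_T=P_\nu\quad\text{and}\quad\Gamma_{t+h}\le\alpha_h*\Gamma_t+P_{\alpha_h}\qquad\text{a.e.}
\]
Then $b_\nu\le T$. It suffices to assume this for rational multiples $t,h$ of $T$.
\end{lemma}

\begin{proof}
Let $h=T/N$, and define continuous functions by
\[
 D_0=0,\qquad D_{k+1}=\min\{P_\nu,\ \alpha_h*D_k+P_{\alpha_h}\}.
\]
By induction $\Gamma_{kh}\le D_k$ a.e. Hence $D_N=P_\nu$ everywhere. By \eqref{eq:tanaka}, the sequence
\[
 \int_0^{kh}u(x-X_s)\,ds+D_{N-k}(x-X_{kh}),\qquad k=0,\dots,N,
\]
is a submartingale. Therefore $P_\nu(x)\le J(T,x,\rho)$ for every $\rho$ with values in $\{0,h,2h,\dots\}\cup\{\infty\}$. For a general $\rho$, we round it up to this grid and let $N\to\infty$. Right-continuity and bounded convergence give the same inequality. Thus $D_\nu(T,\cdot)=P_\nu$.
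\end{proof}

\subsection{The embedding theorem}

\begin{theorem}\label{thm:embed}
Let $\nu\in\Pcal_2^0$ and $T>0$, and let $W\sim\gamma$ be $\Fcal_0$-measurable. Consider the following statements.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nu$ is attainable at horizon $T$.
\item $b_\nu\le T$ on $\RR$.
\item There is a stopping time $\tau\le T$ with $W+X_\tau\sim\gamma*\nu$.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}, and \textup{(ii)} is equivalent to \textup{(iii)}. In \textup{(iii)} one may take
\begin{equation}\label{eq:root}
 \tau=\inf\{t>0:t\ge b_\nu(W+X_{t-})\}.
\end{equation}
\end{theorem}

The mechanism is the following. While the retained loss is at $y$, any treaty raises the potential at $x$ at a rate of at most $u(x-y)$. By \eqref{eq:factor}, the same function describes the time spent at $x$ by a process located at $y+W$. The potentials of a reinsured process and the occupation densities of a stopped process therefore obey the same inequalities.

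\begin{proof}[Proof of Theorem~\ref{thm:embed}]
If (i) holds, we apply Lemma~\ref{lem:comp} to $\Gamma_t=P_{\Law(Y_t)}$. Its hypotheses follow from Jensen's inequality, Lemma~\ref{lem:cx} and \eqref{eq:pot}. This gives (ii).

For a stopping time $\tau\le T$, define finite measures
\[
 O_t(A)=\frac{\sigma^2}{2}\,\EE\int_0^{\tau\wedge t}\one_A(W+X_s)\,ds .
\]
Dynkin's formula and \eqref{eq:factor} give, for imaginary $\theta$,
\begin{equation}\label{eq:dynkin}
 \EE[e^{\theta(W+X_\tau)}]=\EE[e^{\theta W}]+\theta^2\hat\gamma(\theta)\hat O_T(\theta).
\end{equation}
Since $\hat\gamma(\theta)\ne0$, comparison with \eqref{eq:pot} shows that
\begin{equation}\label{eq:occ}
 W+X_\tau\sim\gamma*\nu\quad\Longleftrightarrow\quad O_T(dx)=P_\nu(x)\,dx .
\end{equation}

Assume (iii). Then $O_t\le O_T$ has a density $\Gamma_t\le P_\nu$. The measure $\frac{\sigma^2}{2}\Law(W+X_s)$ has density $\EE[u(\cdot-X_s)]$, so \eqref{eq:tanaka} gives $\Gamma_h\le P_{\alpha_h}$ a.e. Since $\{\tau>s+h\}\subseteq\{\tau>s\}\in\Fcal_s$, we also have
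\[
 O_{t+h}-O_h=\frac{\sigma^2}{2}\int_0^t\PP(W+X_{s+h}\in\cdot\,,\ \tau>s+h)\,ds\le\alpha_h*O_t .
\]
Lemma~\ref{lem:comp} now yields (ii).

Finally assume (ii), and let $\tau$ be given by \eqref{eq:root}. It is the d\'ebut of a progressive set, hence a stopping time, and $\tau\le T$. By \eqref{eq:occ}, it suffices to show that $O_T$ has density $D_\nu(T,\cdot)$.

We first compute $\partial_tD_\nu$. Formula \eqref{eq:mayer} is a stopping problem for the process $s\mapsto(t-s,x-X_s)$. Its cost $(t,x)\mapsto(-x)^++P_\nu(x)\one_{\{t>0\}}$ is lower semicontinuous, and its value is continuous. By Theorem~\ref{thm:PS}, for $t>0$ we have $D_\nu(t,x)=J(t,x,\rho_t)$ with
\[
 \rho_t=\inf\{s\in[0,t):t-s\ge b_\nu(x-X_s)\}\in[0,t)\cup\{\infty\}.
\]
Let $A_{t,x}=\{\rho_t=\infty\}$. Using $\rho_t$ as a competitor at the horizons $t\pm\epsilon$, we get
\begin{align*}
 D_\nu(t+\epsilon,x)-D_\nu(t,x)&\le\EE\Big[\one_{A_{t,x}}\int_t^{t+\epsilon}u(x-X_s)\,ds\Big],\\
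 D_\nu(t,x)-D_\nu(t-\epsilon,x)&\ge\EE\Big[\one_{A_{t,x}}\int_{t-\epsilon}^{t}u(x-X_s)\,ds\Big].
\end{align*}
The second line uses that the random variable in the definition of $J$ is non-decreasing in the horizon. The process $X$ is a.s.\ continuous at $t$. Dividing by $\epsilon$ and using \eqref{eq:null}, we obtain for each $x$ and a.e.\ $t$
\begin{equation}\label{eq:deriv}
 \partial_tD_\nu(t,x)=\EE[\one_{A_{t,x}}u(x-X_t)] .
\end{equation}

Now we reverse time. For fixed $t$, the process $\tilde X_s=X_t-X_{(t-s)-}$, $0\le s\le t$, has the same law as $X$ on $[0,t]$. With $w=x-X_t$ we have $x=w+\tilde X_t$ and
\[
 A_{t,x}=\{s<b_\nu(w+\tilde X_{s-})\text{ for all }s\in(0,t]\}.
\]
Let $f\ge0$ be Borel. Fubini's theorem and the substitution of $w$ for $x$ give
\[
 \int f(x)\,\EE[\one_{A_{t,x}}u(x-X_t)]\,dx=\frac{\sigma^2}{2}\,\EE\big[f(W+X_t);\ s<b_\nu(W+X_{s-})\text{ for all }s\in(0,t]\big].
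\]
The last event lies between $\{\tau>t\}$ and $\{\tau\ge t\}$. Integrating over $t\in[0,T]$ and using \eqref{eq:deriv}, we find $\int f(x)D_\nu(T,x)dx=\int f\,dO_T$.
\end{proof}

\subsection{Several dates and minimality of the noise}

The theorem can be iterated, and the error does not accumulate.

\begin{corollary}\label{cor:dates}
Let $Y$ be the net retained loss of a strategy, and let $0=t_0<\dots<t_k$. There are stopping times $0=\tau_0\le\dots\le\tau_k$ with $\tau_i-\tau_{i-1}\le t_i-t_{i-1}$, a copy $(\tilde Y_i)_{i\le k}$ of $(Y_{t_i})_{i\le k}$, and variables $W_0,\dots,W_k$ such that
\[
 X_{\tau_i}=\tilde Y_i+W_i-W_0,\qquad i=0,\dots,k .
\]
Each $W_i$ has law $\gamma$ and is independent of $(\tilde Y_0,\dots,\tilde Y_i)$. In particular, for every $\nu$ attainable at $T$ there is a stopping time $\tau\le T$ such that, for all $p\ge1$,
\begin{equation}\label{eq:wass}
 \Wcal_p(\nu,\Law(X_\tau))\le2\Big(\frac{2\int z^{p+2}\Lambda(dz)}{(p+1)(p+2)\sigma^2}\Big)^{1/p}.
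\end{equation}
\end{corollary}

\begin{proof}
Let $\nu_y$ be the law of $Y_{t_i}-Y_{t_{i-1}}$ given $(Y_{t_j})_{j<i}=y$. We apply Lemma~\ref{lem:cx} to the strategy started at $t_{i-1}$. For almost every $y$, the potentials of the conditional laws of $Y_{t_{i-1}+s}-Y_{t_{i-1}}$ then satisfy the countably many hypotheses of Lemma~\ref{lem:comp}. Hence $b_{\nu_y}\le t_i-t_{i-1}$. The map $(y,x)\mapsto b_{\nu_y}(x)$ is measurable, because $D_\nu$ is $1$-Lipschitz in $P_\nu$ for the uniform norm.

Suppose the construction is done up to index $i-1$, with $\Fcal_{\tau_{i-1}}$-measurable variables. We restart $X$ at $\tau_{i-1}$ and apply the rule \eqref{eq:root}, with starting point $W_{i-1}$ and with the barrier belonging to $y=(\tilde Y_j)_{j<i}$. This defines $\tau_i$. Given $y$, the variable $W_{i-1}+X_{\tau_i}-X_{\tau_{i-1}}$ has law $\gamma*\nu_y$. We split it, conditionally on $y$, into $W_i$ and $\tilde Y_i-\tilde Y_{i-1}$. This completes the induction. The right side of \eqref{eq:wass} equals $2\|W_0\|_{L^p}$.
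\end{proof}

The bound \eqref{eq:wass} does not depend on $T$, whereas the gross loss is of order $\sqrt T$. Suppose the claims have a moment of order $p+2$, and consider any $\Wcal_p$-Lipschitz criterion of the terminal law, convex or not. Its optimum over all dynamic treaties is then within a constant of its optimum over the rules \eqref{eq:root}, uniformly in $T$.

\begin{proposition}\label{prop:min}
Fix $T>0$ and a law $\gamma'$ on $\RR$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\nu$ attainable at $T$, there are an $\Fcal_0$-measurable $W'\sim\gamma'$ and a stopping time $\tau\le T$ with $W'+X_\tau\sim\gamma'*\nu$.
\item $\gamma'=\gamma*\eta$ for some probability measure $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
If (b) holds, we add an independent variable of law $\eta$ in Theorem~\ref{thm:embed}. Assume (a), and take the quota-share law $\nu=\Law(qX_T)$ with $0<q\le1$. Formula \eqref{eq:dynkin} holds with $W'$ in place of $W$. It gives $\hat\gamma'\hat P_\nu=\hat\gamma\,\hat O_T$ on the imaginary axis. Since $\hat P_\nu(\theta)=q^2\hat P_{\alpha_T}(q\theta)$, the function
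\[
 y\mapsto\frac{\hat\gamma'(iy)}{\hat\gamma(iy)}\cdot\frac{\hat P_{\alpha_T}(iqy)}{\hat P_{\alpha_T}(0)}
\]
is a characteristic function. As $q\downarrow0$ it converges to the continuous function $\hat\gamma'(iy)/\hat\gamma(iy)$. L\'evy's continuity theorem gives (b).
\end{proof}

\begin{remark}[The test does not imply attainability]\label{rem:notsuff}
Let $\Lambda$ have finite mass $\lambda$, and take $T$ so small that $u(mT)\ge m/2$ and $e^{-\lambda T}>1/2$. Let $\mu_t$ be uniform on the two points $\pm mt/2$. The generator of $X$ is $Lv(y)=\int v''(y+x)u(x)dx$. For smooth convex $v$ and $t\le T$,
\[
 \frac{d}{dt}\int v\,d\mu_t=\frac m4\int_{-mt/2}^{mt/2}v''(x)\,dx\le\frac12Lv(-mt/2)\le\int Lv\,d\mu_t .
\]
Applied to the functions $v(s,\cdot)$ in the proof of Lemma~\ref{lem:cx}, this gives $\mu_t\preceq_c\mu_s*\alpha_{t-s}$. So $\mu_T$ satisfies (ii), by Lemma~\ref{lem:comp}. It is not attainable at $T$, because $Y_T\le0$ whenever no claim occurs.
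\end{remark}

\section{Exact Attainability and Optimal Cost over Long Horizons}\label{sec:rate}

We now ask for the target to be met exactly. \emph{Throughout this section, $\Lambda$ has no atoms and $G(x)>0$ for all $x>0$.} For $\nu\in\Pcal_2^0$ set
\[
 \kappa(\nu)=\sup_{\theta\ne0,\ \psi(\theta)<\infty}\frac{K_\nu(\theta)}{\psi(\theta)},\qquad
 \ell(\nu)=\lim_{h\downarrow0}\limsup_{x\to\infty}\frac{\nu((x-h,\infty))}{G(x)},
\]
where $\theta$ is real. Let $T_n$ be the infimum of the horizons at which $\nu^{*n}$ is attainable. The prescribed-law problem of \cite{AGMP}, over our class of strategies, has the value
\[
 C(T,\mu)=\inf_{Y_T\sim\mu}\EE\sum_{t\le T}\big(\Delta S_t-r_t(\Delta S_t)\big)^2=\inf_{Y_T\sim\mu}\EE[(X_T-Y_T)^2].
\]
We call the claims subexponential if $\min(1,G)$ is the tail of a subexponential law. In that case $G(x+y)\sim G(x)$ for each $y$, so that $\ell(\nu)=\limsup_{x\to\infty}\nu((x,\infty))/G(x)$. Also $\PP(S_t>x)\sim tG(x)$ as $x\to\infty$, by \cite{EGV}.

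\begin{theorem}\label{thm:rate}
Let $\Lambda$ be non-atomic with unbounded support. Let $\nu\in\Pcal_2^0$ with $\nu\ne\delta_0$, write $\kappa=\kappa(\nu)$ and $\ell=\ell(\nu)$, and let $a>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a>\max\{\kappa,\ell\}$, then $\nu^{*n}$ is attainable at horizon $an$ for all large $n$, and
\begin{equation}\label{eq:cost}
 \lim_{n\to\infty}\frac{C(an,\nu^{*n})}{n}=\lim_{n\to\infty}\frac{\Wcal_2^2(\alpha_{an},\nu^{*n})}{n}=\big(\sigma\sqrt a-\sqrt{\Var(\nu)}\big)^2 .
\end{equation}
\item If $a<\kappa$, or if the claims are subexponential and $a<\ell$, then there is no $n$ for which $\nu^{*n}$ is attainable at horizon $an$.
\end{enumerate}
Consequently $T_n/n\to\max\{\kappa,\ell\}\in(0,\infty]$ whenever the claims are subexponential or $\ell\le\kappa$.
\end{theorem}

\begin{remark}
The condition $\ell\le\kappa$ holds for every bounded $\nu$. For exponential claims of mean $1$, it holds as soon as $\hat\nu(\theta)<\infty$ for some $\theta>1$. If $\ell>\kappa$ and the claims are not subexponential, the theorem only places the limit points of $T_n/n$ in $[\kappa,\ell]$. If $\Lambda$ is infinite, the theorem also holds for non-randomized strategies. This follows from Remark~\ref{rem:random}, since the construction below leaves spare time.
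\end{remark}

The proof of (i) has three stages. The insurer first builds up a bounded auxiliary loss, the catalyst. In its presence, copies of $\nu$ can be added one at a time, each in a time close to $\max\{\kappa,\ell\}$. At the end, the catalyst is turned into the last few copies.

\subsection{Treaties that retain a single claim}

\begin{lemma}\label{lem:one}
Let $\beta=(1-p)\delta_{-c}+p\eta\in\Pcal_2^0$, where $0<p<1$, $c>0$ and $\eta$ is a law on $(0,\infty)$. Suppose that $z_0>0$ satisfies
\[
 G(z_0)\,\eta((x-c,\infty))\le G(x)\qquad\text{for all }x\ge z_0 .
\]
Then $\beta$ is attainable at horizon $t_0=-\log(1-p)/G(z_0)$, by a non-randomized strategy that retains and observes only claims larger than $z_0$.
\end{lemma}

\begin{proof}
Let $\rho$ be the time and $Z$ the size of the first claim above $z_0$. The law of $Z$ has no atoms, and it stochastically dominates $\eta$ shifted by $c$. The quantile coupling gives a function $y$ with $y(Z)\sim\eta$ and $y(Z)+c\le Z$ a.s. The function $x(t)=\mean(\eta)(1-e^{G(z_0)t})$ decreases from $0$ to $-c$ on $[0,t_0]$. Hence
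\[
 r_t(z)=(y(z)-x(t))\one_{\{z>z_0,\ t\le\rho\wedge t_0\}}
\]
is admissible. Its compensator has rate $G(z_0)(\mean(\eta)-x(t))=-x'(t)$ up to $\rho\wedge t_0$. Thus $Y_{t_0}=y(Z)$ on $\{\rho\le t_0\}$, and $Y_{t_0}=-c$ otherwise. This event has probability $p$ and is independent of $Z$.
\end{proof}

We use this lemma to separate the upper tail of a target. For $\xi\sim\nu\in\Pcal_2^0$ and $R>0$, let $p_R=\PP(\xi>R)$ and $c_R=\EE[\xi;\xi>R]/(1-p_R)$. Define the centered laws
\[
 \beta_R=(1-p_R)\delta_{-c_R}+\nu|_{(R,\infty)},\qquad \nu_R=\Law(\xi+c_R\mid\xi\le R).
\]
For independent $B\sim\beta_R$ and $\xi'\sim\nu_R$, we have
\begin{equation}\label{eq:split}
 B+\xi'\one_{\{B\le R\}}\sim\nu .
\end{equation}
Suppose that $\ell(\nu)<a_1<\infty$. Then there are $h,x_0>0$ with
\begin{equation}\label{eq:tail}
 \nu((x-h,\infty))\le a_1G(x)\qquad\text{for }x\ge x_0 .
\end{equation}
If $\nu$ is unbounded above, we choose $z_R$ with $G(z_R)=p_R/a_1$, for large $R$. Then $z_R\to\infty$ and $c_R\to0$. For large $R$, Lemma~\ref{lem:one} attains $\beta_R$ in time $-a_1\log(1-p_R)/p_R$, which tends to $a_1$. If $\nu$ is bounded above, then $\beta_R=\delta_0$ for large $R$. In that case we set $z_R=R$ and take $x_0$ beyond $\supp\nu$. In both cases,
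\begin{equation}\label{eq:beta}
 \text{for $a_2>a_1$ and large $R$, the claims above $z_R$ suffice to attain $\beta_R$ at horizon $a_2$.}
\end{equation}

We write $\mu\rightsquigarrow\mu'$ if $V+Y_t\sim\mu'$ for some $\Fcal_0$-measurable $V\sim\mu$, some strategy and some finite $t$. By restarting and conditional sampling, this relation is transitive. It is preserved by finite mixtures and by convolution with a common law.

\begin{lemma}\label{lem:finite}
Let $\nu\in\Pcal_2^0$ have support bounded below, with $\ell(\nu)<\infty$. Then $\delta_0\rightsquigarrow\nu$. If moreover $\nu\ne\delta_0$, then every compactly supported $\chi\in\Pcal_2^0$ satisfies $\chi\rightsquigarrow\nu^{*k}$ for some $k$.
\end{lemma}

\begin{proof}
First let $\nu\ne\delta_0$ be carried by $[-A,A]$. Let $\eta$ be $\nu$ conditioned on $(0,\infty)$, and let $\bar y$ be its mean. Then
\[
 \nu=\int_{[-A,0]}\frac{\bar y\,\delta_x+|x|\,\eta}{\bar y+|x|}\cdot\frac{\bar y+|x|}{\bar y}\,\nu(dx)
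\]
represents $\nu$ as a mixture of centered laws. By Lemma~\ref{lem:one} with $z_0=2A$, all of them are attainable at horizon $\log(1+A/\bar y)/G(2A)$. Choosing $x$ at time $0$ attains $\nu$. A general $\nu$ is attained by combining this case with \eqref{eq:split} and \eqref{eq:beta}.

Now let $\chi$ be carried by $[-A,A]$. For $|x|\le A$, the law on $\{-2A,2A\}$ with mean $x$ has mass at least $1/4$ at $-2A$. Lemma~\ref{lem:one} with $z_0=4A$ reaches it from $x$ within time $\log4/G(4A)$. Thus $\chi\rightsquigarrow\frac12(\delta_{-2A}+\delta_{2A})$.

Write $\nu=\epsilon\nu'+(1-\epsilon)\nu''$, where $0<\epsilon<1$ and $\nu'\ne\delta_0$ is centered with compact support. Set $\mu=\epsilon\nu'+(1-\epsilon)\delta_0$. The first assertion applies to $\nu''$. Hence $\mu\rightsquigarrow\nu$, and so $\mu^{*k}\rightsquigarrow\nu^{*k}$.

By the central limit theorem, the means of the lower and upper halves of $\mu^{*k}$ tend to $-\infty$ and $+\infty$. For large $k$ we can mix these halves to write $\mu^{*k}=\frac12(\mu_-+\mu_+)$, where $\mu_\pm$ are compactly supported laws with means $\pm2A$. The first assertion then gives $\frac12(\delta_{-2A}+\delta_{2A})\rightsquigarrow\mu^{*k}$.
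\end{proof}

\subsection{Construction of the catalyst}

The next lemma is a one-period relative of Theorem~\ref{thm:embed}. It replaces the convex order by an order of Laplace transforms. It also arranges that a quota share is used with probability close to one, which will control the cost.

\begin{lemma}\label{lem:cat}
Let $\mu,\alpha\in\Pcal_2^0$ have compact support, with $\mu\ne\delta_0$. Assume that $\hat P_\mu<\hat P_\alpha$ on $\RR$, and that $\supp\mu$ lies in the interior of the convex hull of $\supp\alpha$. Let $q=\sqrt{\Var(\mu)/\Var(\alpha)}<1$, and let $\alpha'$ be the image of $\alpha$ under $x\mapsto qx$. For every $\epsilon\in(0,1)$, there are non-negative $h_0,h_1,h_2\in C_c$ such that $\chi=h_0+h_1+h_2$ is a centered probability density, $\int h_1=1-\epsilon$, and
\begin{equation}\label{eq:cat}
 h_0+\alpha'*h_1+\alpha*h_2=\mu*\chi .
\end{equation}
\end{lemma}

\begin{proof}
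Let $\omega=\frac12(\delta_{-L}+\delta_L)$, and set
\[
 f_2=\omega*P_\mu-(1-\epsilon)P_{\alpha'},\qquad f_0=\omega*(P_\alpha-P_\mu)-(1-\epsilon)(P_\alpha-P_{\alpha'}).
\]
Each has the form $\omega*F-(1-\epsilon)H$, where $F,H\in C_c$, $\hat F>0$ and $\hat F(0)=\hat H(0)$. The two extreme points of $\supp F$ lie on opposite sides of $0$, and $F$ is positive just inside them. Hence $\hat F(\theta)\to\infty$ as $|\theta|\to\infty$, and $\inf\hat F>0$. We have $\hat F>(1-\epsilon)\hat H$ near $0$, and $|\hat H|$ grows at most exponentially. For large $L$ it follows that
\[
 \cosh(L\theta)\hat F(\theta)>(1-\epsilon)\hat H(\theta)\qquad\text{for all }\theta\in\RR .
\]
For large $L$, moreover, $\omega*F-(1-\epsilon)H$ agrees with a translate of $F/2$ near each end of its support. So Lemma~\ref{lem:polya} applies to $f_0$ and $f_2$. Convolving the two resulting measures, we get a single $\pi$ with $\pi*f_0\ge0$ and $\pi*f_2\ge0$.

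Set $h_0=\pi*f_0$, $h_1=(1-\epsilon)\pi*P_\alpha$ and $h_2=\pi*f_2$. Their sum is $\chi=\pi*\omega*P_\alpha$. We translate $\pi$ and multiply it by a constant so that $\chi$ is a centered probability density. Then $\int h_1=1-\epsilon$. By \eqref{eq:pot}, the transform of the left side of \eqref{eq:cat} is
\[
 \hat\chi+\theta^2\big(\hat h_1\hat P_{\alpha'}+\hat h_2\hat P_\alpha\big)=\hat\chi+\theta^2\,\hat\pi\,\hat\omega\,\hat P_\alpha\hat P_\mu=\hat\chi\,\hat\mu .\qedhere
\]
\end{proof}

\subsection{Proof of the main result}

The large claims will produce $\beta_R$ while, at the same time, the small claims produce $\nu_R$. This is why the threshold is the maximum of $\kappa$ and $\ell$ and not their sum. We first check that the small claims suffice.

Assume that $\nu\ne\delta_0$ and $\max\{\kappa,\ell\}<a_1<a_2$, and let $x_0$ and $z_R$ be as above. For $\theta<0$ we have $K_\nu(\theta)\le\kappa\psi(\theta)\le\kappa m|\theta|$. Letting $\theta\to-\infty$ and $\theta\uparrow0$ gives
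\begin{equation}\label{eq:basic}
 \supp\nu\subseteq[-\kappa m,\infty),\qquad 0<\Var(\nu)\le\kappa\sigma^2 .
\end{equation}
Let $X^R$ be the compensated sum of the claims of size at most $z_R$. We write $\psi_R$, $u_R$, $m_R$ and $\sigma_R^2$ for the corresponding quantities.

\begin{lemma}\label{lem:trunc}
For all large $R$, we have $\kappa m<a_2m_R$, $\Var(\nu_R)<a_2\sigma_R^2$, and $K_{\nu_R}(\theta)<a_2\psi_R(\theta)$ for every real $\theta\ne0$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:basic}, since $m_R\to m$, $\sigma_R\to\sigma$ and $\Var(\nu_R)\to\Var(\nu)$.

The potentials $P_{\nu_R}$ vanish on $(-\infty,-\kappa m]$ and converge uniformly to $P_\nu$. If $p_R>0$ and $R$ is large, then \eqref{eq:tail} gives, for $x\ge x_0$,
\[
 (1-p_R)\,\nu_R((x,\infty))=\big(\nu((x-c_R,\infty))-p_R\big)^+\le a_1\big(G(x)-G(z_R)\big)^+ .
\]
Integrating, we obtain
\begin{equation}\label{eq:dom}
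 P_{\nu_R}\le\frac{a_1}{1-p_R}\,u_R\quad\text{on }[x_0,\infty).
\end{equation}
If $p_R=0$, the left side vanishes there.

Suppose that the third claim fails along $R_j\to\infty$, at points $\theta_j\ne0$ with $\theta_j\to\theta\in[-\infty,\infty]$. Write $P_j=P_{\nu_{R_j}}$ and $u_j=u_{R_j}$. Then
\begin{equation}\label{eq:contra}
 a_2\hat u_j(\theta_j)\le\theta_j^{-2}\log\big(1+\theta_j^2\hat P_j(\theta_j)\big).
\end{equation}

If $\theta=-\infty$, then $K_{\nu_{R_j}}(\theta_j)\le\kappa m|\theta_j|$, while $\psi_{R_j}(\theta_j)/|\theta_j|\to m$ by dominated convergence. This contradicts $\kappa<a_2$.

If $\theta=+\infty$ or $\hat u(\theta)=\infty$, then $\theta>0$, and $e^{-\theta_jx_0}\hat u_j(\theta_j)\to\infty$ by Fatou's lemma. By \eqref{eq:dom}, the right side of \eqref{eq:contra} is at most
\[
 \hat P_j(\theta_j)\le O(e^{\theta_jx_0})+(a_1+o(1))\,\hat u_j(\theta_j).
\]
This contradicts $a_1<a_2$.

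In the remaining case, $\hat u(\theta)$ and $\hat P_\nu(\theta)$ are finite. By the definition of $\kappa$, or by \eqref{eq:basic} if $\theta=0$,
\[
 \lim_j\theta_j^{-2}\log\big(1+\theta_j^2\hat P_\nu(\theta)\big)\le\kappa\hat u(\theta).
\]
The map $y\mapsto\theta_j^{-2}\log(1+\theta_j^2y)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Also $\liminf_j\hat P_j(\theta_j)\ge\hat P_\nu(\theta)$, by Fatou's lemma. So \eqref{eq:contra} implies
\[
 \limsup_j\big(a_2\hat u_j(\theta_j)-\hat P_j(\theta_j)\big)\le\kappa\hat u(\theta)-\hat P_\nu(\theta).
\]
For large $j$, the functions $a_2u_j-P_j$ are uniformly bounded, and they are non-negative outside $[-\kappa m,x_0]$. By Fatou's lemma the same sequence has lower limit at least $a_2\hat u(\theta)-\hat P_\nu(\theta)$. This again contradicts $\kappa<a_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We start with (ii). Let $Y_{an}\sim\nu^{*n}$. Lemma~\ref{lem:cx} gives $\nu^{*n}\preceq_c\alpha_{an}$. By \eqref{eq:pot}, $nK_\nu\le an\psi$, that is, $\kappa\le a$. Next, $-amn\le Y_{an}\le S_{an}$. Hence $\nu$ is carried by $[-am,\infty)$, and
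\[
 1-\big(1-\nu((x,\infty))\big)^n\le\PP(Y_{an}>x-amn)\le\PP(S_{an}>x-amn).
\]
For subexponential claims, the right side is asymptotic to $anG(x)$ as $x\to\infty$. This gives $\ell\le a$.

For (i), choose $\max\{\kappa,\ell\}<a_1<a_2<a$ and $\epsilon\in(0,1)$. Take $R$ so large that $\nu_R\ne\delta_0$ and that \eqref{eq:beta} and Lemma~\ref{lem:trunc} apply.

\emph{Step 1: a bounded building block.} Let $\rho_N$ be the first time at which $X^R$ exceeds $N$, and let $\alpha=\Law(X^R_{a_2\wedge\rho_N})$. This law is centered with compact support. As $N\to\infty$, its potential increases to that of $X^R_{a_2}$.

The function $\psi_R$ is superlinear at $+\infty$, and $\psi_R(\theta)/|\theta|\to m_R$ at $-\infty$. So there is $\Theta>0$ with
\[
 a_2\psi_R(\Theta)>\Theta\max\supp\nu_R,\qquad a_2\psi_R(-\Theta)>\Theta\kappa m\ge\Theta\,|\min\supp\nu_R| .
\]
For large $N$, these inequalities hold with $K_\alpha$ in place of $a_2\psi_R$. Then $\supp\alpha$ extends strictly beyond $\supp\nu_R$ on both sides. By convexity, also $K_\alpha(\theta)>K_{\nu_R}(\theta)$ for $|\theta|\ge\Theta$. On $[-\Theta,\Theta]$, Lemma~\ref{lem:trunc} and Dini's theorem give $\hat P_\alpha>\hat P_{\nu_R}$ for large $N$. Thus Lemma~\ref{lem:cat} applies with $\mu=\nu_R$, and it provides $q,h_0,h_1,h_2,\chi$.

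Given $V\sim\chi$, a \emph{block} is the following strategy of duration $a_2$. Draw $I\in\{0,1,2\}$ with probabilities $h_I(V)/\chi(V)$. Until time $\rho_N$, retain the fraction $0$, $q$ or $1$, respectively, of every claim of size at most $z_R$. By \eqref{eq:cat}, the net loss $A$ of the block satisfies $V+A\sim\chi*\nu_R$.

\emph{Step 2: the strategy.} By Lemma~\ref{lem:finite}, we have $\delta_0\rightsquigarrow\chi$ in some time $t_1$, and $\chi\rightsquigarrow\nu^{*k}$ in some time $t_2$. The numbers $t_1,t_2,k$ do not depend on $n$. Let $n>k$.

The insurer first attains a loss $V_0\sim\chi$. Then follow $n-k+1$ periods of length $a_2$. For $i=1,\dots,n-k$:
\begin{itemize}
\item In period $i$, the claims above $z_R$ are used to produce a net loss $B_i\sim\beta_R$.
\item If $B_i\le R$, a block is run in period $i+1$ with input $V_{i-1}$. Let $A_i$ be its net loss. We split $V_{i-1}+A_i=V_i+\xi_i'$, where $V_i\sim\chi$ and $\xi_i'\sim\nu_R$ are independent.
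\item If $B_i>R$, all claims of size at most $z_R$ in period $i+1$ are ceded. We set $V_i=V_{i-1}$ and $\xi_i'=0$.
\end{itemize}
The activities within one period concern disjoint sets of claims, so their sum is admissible.

The $B_i$ are i.i.d.\ and independent of $V_0$, of the small claims and of the uniform variables. Condition on all the $B_i$. By induction, $\xi_1',\dots,\xi_i',V_i$ are then independent, with $V_i\sim\chi$. The net loss after the last period is
\[
 \sum_{i=1}^{n-k}(B_i+\xi_i')+V_{n-k}.
\]
By \eqref{eq:split}, the sum has law $\nu^{*(n-k)}$, and it is independent of $V_{n-k}\sim\chi$. In a further time $t_2$, the insurer turns $V_{n-k}$ into an independent variable with law $\nu^{*k}$. After that all claims are ceded. The terminal law is $\nu^{*n}$. The time used is $t_1+(n-k+1)a_2+t_2$, which is less than $an$ for large $n$.

\emph{Step 3: the cost.} The triangle inequality in $L^2$ gives
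\[
 C(an,\nu^{*n})\ge\Wcal_2^2(\alpha_{an},\nu^{*n})\ge n\big(\sigma\sqrt a-\sqrt{\Var(\nu)}\big)^2 .
\]
For the strategy of Step 2,
\[
 \EE[(X_{an}-Y_{an})^2]=an\sigma^2+n\Var(\nu)-2\,\EE\int_0^{an}\!\!\int z\,r_t(z)\Lambda(dz)\,dt .
\]
The last integrand is non-negative. The expected number of blocks with $I=1$ is $(n-k)(1-p_R)(1-\epsilon)$. Given the past, each of them contributes $q\Var(\alpha)=\sqrt{\Var(\nu_R)\Var(\alpha)}$ to the integral in expectation. Hence
\[
 \limsup_{n\to\infty}\frac{C(an,\nu^{*n})}{n}\le a\sigma^2+\Var(\nu)-2(1-p_R)(1-\epsilon)\sqrt{\Var(\nu_R)\Var(\alpha)} .
\]
We let $\epsilon\downarrow0$, $N\to\infty$, $R\to\infty$ and $a_2\uparrow a$, in this order. Then $\Var(\alpha)\to a\sigma^2$, and \eqref{eq:cost} follows.
\end{proof}

\subsection{Reproducing a larger pool}

Let $S$ be the Gamma process, so that $\Lambda(dz)=z^{-1}e^{-z}dz$ and $\sigma=1$. Fix $q\in(0,1)$ and let $\nu=\Law(qX_1)$. The target $\nu^{*n}=\Law(qX_n)$ is the loss on a share $q$ of a pool with exposure $n$.

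Convexity gives $\psi(q\theta)\le q\psi(\theta)$, and $\psi(q\theta)/\psi(\theta)\to q$ as $\theta\to-\infty$. Thus $\kappa=q$. The tail of $\nu$ is of order $e^{-x/q}$, so $\ell=0$. Theorem~\ref{thm:rate} gives $T_n\sim qn$. Hence, for $q<a<1$ and large $n$, an insurer with the smaller exposure $an$ can reproduce the law of the pooled share exactly. No randomization is needed, and the minimal cost is $n(\sqrt a-q)^2+o(n)$.

These targets lie outside the class treated in \cite{AGMP}. A non-decreasing $1$-Lipschitz map from $\alpha_{an}$ to $\nu^{*n}$ would force $\PP(qS_n\le x)\ge\PP(S_{an}\le x)$ for all $x>0$. As $x\downarrow0$, the two sides are of order $x^n$ and $x^{an}$, so this requires $a\ge1$. The Bass construction therefore needs horizon $n$. This is asymptotically $1/q$ times the shortest horizon, and the factor is arbitrarily large for small $q$.

\end{document}
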